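\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[paper=a4paper,left=3.2cm,right=3.2cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Maximum Entropy of a Sum of Two Random Variables]
      {On the Maximum Entropy of a Sum of Two Independent Random Variables
       on $\{0,1,\ldots,r\}$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a sum of $n$ independent random variables, each with values in
$\{0,1,\ldots,r\}$. Kova\v{c}evi\'{c} gave a lower bound on the largest
possible Shannon entropy of such a sum, and showed that it is exact for $n=2$
by applying Yu's maximum entropy theorem for ultra-log-concave distributions.
We give a short, self-contained proof of both statements. The upper bound for
$n=2$ uses only the inequalities $2\sqrt{xy}\leqslant x+y$ and
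$\ln x\leqslant x-1$, and involves no conditioning and no optimization. It also
yields a stability estimate for $n=2$ whose constant does not depend on $r$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A standard way to show that a distribution $Q$ has maximum entropy in some
family is to check that the mean of $-\log Q$ is largest under $Q$ itself, and
then to use the non-negativity of relative entropy \cite[Ch.~12]{cover}. For
sums of independent random variables on $\{0,1,\ldots,r\}$ this check fails,
already for two binary summands. The binary problem was solved by Mateev
\cite{mateev} and by Shepp and Olkin \cite{shepp+olkin}, and Yu \cite{yu}
extended their result by showing that the symmetric binomial law has the
largest entropy among ultra-log-concave distributions of a given finite order.
For general $r$, Kova\v{c}evi\'{c} \cite[Theorem~2.1]{kovacevic}, guided by the
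continuous problem studied by Ordentlich \cite{ordentlich}, obtained a lower
bound on the maximum entropy and proved that it is exact for two summands. His
proof of exactness, the only one known to us, splits the sum into residue
classes modulo $r$, applies Yu's theorem to the class of $0$, and optimizes the
weights of the classes. He later treated any number of ternary summands by the
same scheme \cite{kovacevic2}. The case of two summands also answers a question
about loaded dice, namely how close their total can be to uniform in relative
entropy; see \cite{metya}, and \cite{asgarli} for the Euclidean analogue.

In this note we reprove \cite[Theorem~2.1]{kovacevic} in full, without using
any maximum entropy theorem. The point is that, for two summands, the standard
argument can be repaired. The amount by which the check fails is at most a
square, and this square is at most the relative entropy that the standard
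argument discards. The extremal distributions and inequality \eqref{eq:dice}
below are those of \cite{kovacevic}; the latter is also the familiar reason why
two loaded dice cannot have a uniform total (cf.\ \cite[Lemma~4.1]{metya}). Our
contribution is the passage from \eqref{eq:dice} to the entropy bound, which
consists of \eqref{eq:identity} and \eqref{eq:chain}. We do not settle the
conjecture of \cite{kovacevic} that the lower bound is always exact.

\subsection*{Notation and auxiliary facts}

Entropy is measured in bits, $H(X)=H(P_X)=-\sum_s P_X(s)\log_2P_X(s)$, and $h$
is the binary entropy function. We write $B_n$ for a sum of $n$ independent
fair bits, so that $H(B_0)=0$, $H(B_1)=1$, and $H(B_2)=\frac32$. If $J$ is a
function of $X$ and takes the value $j$ with probability $w_j$, the chain rule
reads
\begin{equation}
\label{eq:rule}
  H(X)=\sum_{j:\,w_j>0} w_j\big(H(X\,|\,J=j)-\log_2w_j\big).
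\end{equation}

For distributions $P,Q$ on a finite set, with $Q$ positive, the relative
entropy is $D(P\|Q)=\sum_sP(s)\log_2\frac{P(s)}{Q(s)}$. It dominates the
squared Hellinger distance:
\begin{equation}
\label{eq:hellinger}
  \sum_s\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2
  \;\leqslant\;(\ln2)\,D(P\|Q)\;\leqslant\;D(P\|Q).
\end{equation}
This classical fact (see, e.g., \cite[Section~2.4]{tsybakov}) follows at once
from $\ln x\leqslant x-1$. Indeed,
$p\ln(p/q)=-2p\ln\sqrt{q/p}\geqslant2p-2\sqrt{pq}$, with all terms read as $0$
when $p=0$. Summation gives
$(\ln2)D(P\|Q)\geqslant2-2\sum_s\sqrt{P(s)Q(s)}$, and the last expression is
the left-hand side of \eqref{eq:hellinger}.

\section{The results}
\label{sec:results}

Throughout, $n,r\geqslant1$ are integers, $X_1,\ldots,X_n$ are independent
random variables with values in $\{0,1,\ldots,r\}$, and $S_n=X_1+\cdots+X_n$.
Put
\[
  Z_n=2^{H(B_n)}+(r-1)\,2^{H(B_{n-1})},
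\]
and define a distribution $w$ on $\{0,1,\ldots,r-1\}$ by
\[
  w_0=\frac{2^{H(B_n)}}{Z_n},\qquad
  w_1=\cdots=w_{r-1}=\frac{2^{H(B_{n-1})}}{Z_n}.
\]

\begin{theorem}[Kova\v{c}evi\'{c}]
\label{thm:main}
For all $n,r\geqslant1$,
\begin{equation}
\label{eq:max}
  \max_{P_{X_1},\ldots,P_{X_n}}H(S_n)\;\geqslant\;\log_2Z_n .
\end{equation}
If $n=2$, the two sides are equal for every $r\geqslant1$:
\begin{equation}
\label{eq:max2}
  \max_{P_{X_1},P_{X_2}}H(S_2)=\log_2\big(2r-2+2\sqrt2\big).
\end{equation}
\end{theorem}

This is \cite[Theorem~2.1]{kovacevic} with the bound in closed form. There it
is written, with the same $w_0$, as
\[
  w_0H(B_n)+(1-w_0)\big(H(B_{n-1})+\log_2(r-1)\big)+h(w_0),
\]
the middle term being absent when $r=1$. As $w_j=\frac{1-w_0}{r-1}$ for
$j\geqslant1$, this equals
\begin{equation}
\label{eq:closed}
  w_0\big(H(B_n)-\log_2w_0\big)
  +\sum_{j=1}^{r-1}w_j\big(H(B_{n-1})-\log_2w_j\big)=\log_2Z_n ,
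\end{equation}
because each of the differences in parentheses is $\log_2Z_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} Take fair bits $\xi_1,\ldots,\xi_n$ and a random variable
$J$ with distribution $w$, all independent. Let $X_i=r\xi_i$ for $i<n$. Let
$X_n=r\xi_n$ if $J=0$, and $X_n=J$ otherwise. Then $J=S_n\bmod r$. Given $J=0$
the sum $S_n$ is distributed as $rB_n$, and given $J=j\neq0$ it is distributed
as $rB_{n-1}+j$. Hence $H(S_n)=\log_2Z_n$ by \eqref{eq:rule} and
\eqref{eq:closed}.

\emph{Upper bound for $n=2$.} The sum just constructed has the distribution $Q$
on $\{0,1,\ldots,2r\}$ given by
\begin{equation}
\label{eq:Q}
  Q(0)=Q(2r)=\frac{2^{-1/2}}{Z_2},\qquad Q(r)=\frac{2^{1/2}}{Z_2},\qquad
  Q(s)=\frac1{Z_2}\ \text{ otherwise},
\end{equation}
where $Z_2=2r-2+2\sqrt2$. Now let $X_1,X_2$ have arbitrary distributions
$(a_i)$, $(b_i)$, and let $P$ be the distribution of their sum. By
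\eqref{eq:Q},
\begin{equation}
\label{eq:identity}
\begin{aligned}
  H(P)+D(P\|Q)&=-\sum_sP(s)\log_2Q(s)\\
              &=\log_2Z_2+\tfrac12\big(P(0)+P(2r)-P(r)\big).
\end{aligned}
\end{equation}
So it suffices to show that the last term is at most $D(P\|Q)$. By
independence,
\begin{equation}
\label{eq:dice}
  P(r)\;\geqslant\;a_0b_r+a_rb_0\;\geqslant\;2\sqrt{a_0b_0a_rb_r}
  \;=\;2\sqrt{P(0)P(2r)}.
\end{equation}
Therefore
\begin{equation}
\label{eq:chain}
\begin{aligned}
  &\tfrac12\big(P(0)+P(2r)-P(r)\big)
     \;\leqslant\;\tfrac12\big(\sqrt{P(0)}-\sqrt{P(2r)}\big)^2\\
  &\qquad\leqslant\;\big(\sqrt{P(0)}-\sqrt{Q(0)}\big)^2
                   +\big(\sqrt{P(2r)}-\sqrt{Q(2r)}\big)^2\\
  &\qquad\leqslant\;D(P\|Q).
\end{aligned}
\end{equation}
The second step is $\frac12(x-y)^2\leqslant x^2+y^2$ together with
$Q(0)=Q(2r)$, and the third is \eqref{eq:hellinger}. Thus
$H(P)\leqslant\log_2Z_2$.
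\end{proof}

The proof in \cite{kovacevic} needs Yu's theorem only for distributions on
three points, where it is a constrained maximization in two variables. The
argument above does not contain that maximization as a separate step. The chain
\eqref{eq:chain} replaces it, and replaces as well the splitting of $H(P)$ over
residue classes, the estimate of the entropy of their weights, and the
maximization over the weight of the class of $0$.

The last step of \eqref{eq:chain} gives away a factor of $\ln2$. Keeping it
shows that a sum of two variables whose entropy is nearly maximal must have a
distribution close to $Q$, uniformly in $r$.

\begin{theorem}
\label{thm:stability}
Let $n=2$ and $r\geqslant1$, and let $Q$ be given by \eqref{eq:Q}. Then
\[
  H(S_2)\;\leqslant\;\log_2\big(2r-2+2\sqrt2\big)-(1-\ln2)\,D(P_{S_2}\|Q).
\]
In particular, $H(S_2)$ is maximal if and only if $P_{S_2}=Q$.
\end{theorem}

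\begin{proof}
By \eqref{eq:hellinger}, the chain \eqref{eq:chain} remains valid with
$(\ln2)D(P\|Q)$ as its last member. Substitute this in \eqref{eq:identity}.
\end{proof}

We close with the other cases of equality in \eqref{eq:max} found in
\cite{kovacevic, kovacevic2}, which play no part in the proofs above. They too
can be obtained without ultra-log-concavity. Since they contain the binary
case, here we do use the Shepp--Olkin--Mateev theorem
\cite{mateev, shepp+olkin}: \emph{a sum of at most $m$ independent
$\{0,1\}$-valued random variables has entropy at most $H(B_m)$.}

Part (a) below is \cite[Theorem~2.3(a)]{kovacevic}. Part (b) is the main result
of \cite{kovacevic2}, and it implies
\cite[Theorems~2.2 and~2.3(b)]{kovacevic}. The proof follows the plan of
\cite{kovacevic2}, with two shortcuts. We factor real-rooted polynomials rather
than apply Newton's inequalities and Yu's theorem to them, and we write out the
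usual comparison of moduli that underlies the Hermite--Biehler theorem.

\begin{theorem}[Kova\v{c}evi\'{c}]
\label{thm:other}
The maximum of $H(S_n)$ is $\log_2Z_n$ under either of the following
restrictions:
\begin{itemize}
\item[(a)] all but at most two of the $X_i$ take values in $\{0,r\}$;
\item[(b)] $r=2$.
\end{itemize}
\end{theorem}

\begin{proof}
In the construction for \eqref{eq:max} at most one summand takes values outside
$\{0,r\}$, so $\log_2Z_n$ is attained. For the upper bound, write
\[
  G(z)=\mathbb{E}\,z^{S_n}=\sum_{j=0}^{r-1}z^jG_j(z^r),\qquad v_j=G_j(1).
\]
The polynomials $G_j$ have non-negative coefficients, $\deg G_0\leqslant n$,
and $\deg G_j\leqslant n-1$ for $j\geqslant1$. Suppose that every non-zero
$G_j$ has only real zeros. These zeros are then non-positive, so $G_j(z)/v_j$
is a product of factors $1-t+tz$ with $0<t\leqslant1$, that is, the generating
function of a sum of $\deg G_j$ independent bits. The binary theorem gives
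$H(S_n\,|\,S_n\bmod r=j)\leqslant\log_2(Z_nw_j)$ whenever $v_j>0$, and
\eqref{eq:rule} gives
\[
  H(S_n)\leqslant\log_2Z_n-D(v\|w)\leqslant\log_2Z_n .
\]
It remains to check that the zeros are real.

(a) For $n\leqslant2$ the only $G_j$ that can have degree greater than one is
$G_0$, whose discriminant is non-negative by \eqref{eq:dice}. Each further
summand with values in $\{0,r\}$ multiplies every $G_j$ by a real polynomial of
degree at most one.

(b) By continuity of entropy we may assume that each $X_i$ has a generating
function $g(z)=a+bz+cz^2$ with $a,b,c>0$. Then
\[
  |g(z)|^2-|g(-z)|^2=4b\,(a+c|z|^2)\operatorname{Re}z
\]
has the sign of $\operatorname{Re}z$. Multiplying over the summands, we get
$|G(z)|\neq|G(-z)|$ whenever $\operatorname{Re}z\neq0$. Hence
$2G_0(z^2)=G(z)+G(-z)$ and $2zG_1(z^2)=G(z)-G(-z)$ can vanish only on the
imaginary axis, where $z^2$ is real.
\end{proof}

\end{document}
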